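# WHAT BEHAVIORAL EVIDENCE IS WORTH: MINIMAX ROUTING OF COLLUDING USERS IN FINITE GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A platform that removes suspicious accounts faces users who can change their policies, coordinate, and imitate benign behavior. We determine how well any routing rule can do against them. The setting is an arbitrary finite game with known rules and known benign behaviors, whose moves are visible to the platform and to strategic users. A routed account is replaced by a benign one, and at most $k$ accounts turn strategic in expectation. The platform pays the total harm plus $c$ for each benign account routed.

We show that the minimax loss is given by a one-dimensional minimization over KL-regularized control values. The error is at most one false routing per seat, or twice the influence of one move per strategic account. A threshold on reference-policy evidence attains the upper bound, and neither the threshold nor its guarantee involves the number of users.

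For a fixed game with one benign policy, repeated $T$ times with $c$ and $k$ fixed, the optimal excess loss is $3(c\sigma^2k^2T/4)^{1/3}+O(1)$. Here $\sigma^2>0$ is the variance of a round's harm due to user choices. If harm is binary with mean $\mu$ and each of the $N$ seats can raise it alone, observing only aggregate harm multiplies this excess by $(N\mu(1-\mu)/\sigma^2)^{1/3}$ asymptotically, for integer $k$.

## 1 INTRODUCTION

Decision rules change the behavior of the people they govern (Hardt et al., 2016; Perdomo et al., 2020). A game platform that screens for experts posing as novices teaches them to play more like novices. A lender that screens applications teaches applicants which misstatements pass. Such users may act together, and they may return under new accounts after removal.

Anonymous (2026) model this feedback as a latent policy response. Their platform scores behavior by the log-likelihood ratio of two reference policies and routes users whose score exceeds a threshold. In their experiments, this evidence outperforms aggregate outcomes. Their theory bounds governance loss by a surrogate objective plus regret terms. It assumes a fixed menu of behavior modes, whose laws do not depend on the other users, and a safe outside option. They name evolving modes and broader behavioral diversity as open directions.

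Three questions remain behind that work. What is the least loss that a platform can guarantee when users may adopt any policy? Is reference-policy evidence the right statistic, and with which references? How much better is it than an aggregate signal?

We answer these questions for a platform on which routing removes an account and its seat is refilled. We replace the assumptions on how users learn by a budget on how many accounts turn strategic.

**Contributions.**

1. **The minimax loss of every finite game.** For known games with fully visible play and a budget in expectation, we give upper and lower bounds on the optimal loss (Theorem 3). Their gap does not grow with the horizon when single moves have bounded influence.

2. **An optimal router and a least favorable response.** The upper bound is attained by thresholding a log-likelihood ratio whose targeted reference solves a KL-regularized control problem (Theorem 1). The lower bound comes from a population whose visible play follows this reference under every router (Theorem 2).

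3. **The value of behavioral evidence.** For a fixed repeated game with one benign policy, we prove a cube-root law with its sharp constant, also under a hard budget (Theorem 4). For binary harm that every seat can raise, we find the sharp constant for aggregate feedback as well (Theorem 5).

## 2 RELATED WORK

Our router is the cumulative-sum (CUSUM) procedure of Page (1954). Lorden (1971) and Moustakides (1986) proved its optimality for detecting one change to a *given* distribution. Ritov (1990) proved this by constructing a least favorable change time that depends on the observations, an idea our lower bound also uses. The function $e^z-1-z$ in our potentials is familiar from continuous-time CUSUM theory (Moustakides, 2004). In our problem, an adversary chooses the behavior after the change, controls several interacting users, and returns after removal. The objective is harm rather than delay.

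Work on covert control trades one agent's reward against its detectability (Russo & Proutiere, 2021; Santi et al., 2025; arXiv:2612.48345). Tanaka et al. (2024) solve a fixed-horizon testing game with Brownian dynamics. Harris et al. (2026) connect KL-tilted policies to a game between one agent and a sequential test. For several agents, Gauthier et al. (2026) control false alarms with likelihood ratios and a threshold that grows with the number of players. A recent preprint (arXiv:2612.20397) studies stealthy insiders and a test based on cost-to-go. Alon et al. (2024) identify a single deviator after play has ended. To our knowledge, none of these works determines the minimax loss of repeated removal.

We use three further ideas. The recursion for the references is the soft Bellman equation (Ziebart et al., 2010). Least favorable pairs go back to Huber (1965). Measuring suspicion by minus the log-probability of innocence is due to Jakobsen (2014).

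## 3 PRELIMINARIES

### 3.1 GAMES, ACCOUNTS, AND ROUTING

**The game.** The whole interaction is a finite tree with $N$ seats. At each nonterminal history $h$, either chance moves according to a fixed law or one seat chooses an action $a$, leading to $ha$. Each terminal history has a total harm $H\in\mathbb R$. This covers finite-horizon Markov games with persistent state. Harm need not be a sum over users or rounds.

**Benign behavior.** Each user node has a nonempty compact set $\mathcal B(h)$ of action distributions with full support. A benign account draws its action from a member of $\mathcal B(h)$. The member may be chosen adversarially at each move, so benign users may differ and adapt. When every $\mathcal B(h)$ is a singleton, we say there is *one benign policy*.

**Strategic behavior.** Every seat starts with a benign account. A *population* is a randomized strategy that chooses the members of $\mathcal B(h)$ and may *convert* accounts at any time. It may convert an account even after seeing its benign draw, as an applicant might lie after learning an unfavorable fact. From then on the account is strategic, and the population chooses all its actions, including the current one.

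**Routing.** After each move, a *router* may route any set of seats. It is an arbitrary randomized function of the history. A routed account is replaced by a new benign account, which may later be converted, and the game continues.

**Assumption 1 (Known game and visible play).** *The platform knows the game and the sets $\mathcal B(h)$. It sees the history, but not conversions or discarded draws. The population knows the routing rule and sees the history and past routings. Neither side foresees future draws or chance moves.*

### 3.2 GOVERNANCE LOSS AND REFERENCE POLICIES

Let $K$ count conversions and let $F$ count routed benign accounts. Fix a false-routing cost $c>0$.

**Definition 1 (Minimax governance loss).** *The loss of a router against a population is $L=\mathbb E[H+cF]$. For a budget $k>0$,*

$$L^\star(k)=\inf_{\text{routers}}\ \sup_{\text{populations}:\ \mathbb EK\le k}L. \tag{1}$$

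**References.** For $\eta>0$, set $V_\eta=H$ at terminal histories. At a chance node, let $V_\eta$ be the expected value over its children. At a user node, let

$$V_\eta(h)=\max_{\beta\in\mathcal B(h)}\frac1\eta\log\sum_a\beta(a)e^{\eta V_\eta(ha)}. \tag{2}$$

Let $\pi_{\rm b}(\cdot\mid h)$ attain this maximum. Define the evidence of an action and the targeted reference by

$$x(h,a)=\eta\,[V_\eta(ha)-V_\eta(h)],\qquad \pi_{\rm h}(a\mid h)=\pi_{\rm b}(a\mid h)e^{x(h,a)}. \tag{3}$$

Thus $x=\log(\pi_{\rm h}/\pi_{\rm b})$. We write $V_\eta$ for the value at the root. With one benign policy, it is the maximum of $\mathbb E_\pi H-\mathrm{KL}(P_\pi\|P_{\pi_{\rm b}})/\eta$ over joint policies $\pi$.

**Influence of a move.** Let

$$b=\sup_{\eta>0}\ \max_{\text{user nodes }h}\ \max_{a,a'}\,[V_\eta(ha)-V_\eta(ha')]. \tag{4}$$

Then $|x|\le\eta b$. A repeated game with harm in $[0,1]$ per round has $b\le1$, whatever its horizon.

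**Threshold and price.** Put $g(z)=e^z-1-z\ge0$. Define $\theta=\theta(\eta)>0$ and $\lambda=\lambda(\eta)$ by

$$g(\theta)=c\eta,\qquad \lambda=\theta/\eta. \tag{5}$$

Since $\lambda=c\theta/g(\theta)$, it decreases continuously from $\infty$ to $0$ as $\eta$ increases. Finally, set

$$W(k)=\inf_{\eta>0}\{V_\eta+k\lambda(\eta)\}. \tag{6}$$

## 4 METHODS

We first bound the loss of one router against every population (Theorem 1), and the loss of every router against one population (Theorem 2). Together these give the minimax loss (Theorem 3). We then evaluate it in repeated games (Theorems 4 and 5). All proofs are in Appendix A.

### 4.1 A ROUTER FOR UNRESTRICTED RESPONSES

Give each seat a score $z_i$, initially zero. When seat $i$ plays $a$ at $h$, update

$$z_i\leftarrow\big(z_i+x(h,a)\big)_+ . \tag{7}$$

Reset $z_i$ to zero whenever the seat is routed. The *evidence router* routes seat $i$ as soon as $z_i\ge\theta$. The score is the window evidence of Anonymous (2026), maximized over all suffixes of the account's record.

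**Theorem 1 (Guarantee of the evidence router).** *Under Assumption 1, for every $\eta>0$ and every population, the evidence router satisfies*

$$L\le V_\eta+\big(\lambda(\eta)+2b\big)\,\mathbb EK. \tag{8}$$

There is no correction for the number of users being monitored. Benign moves produce negative evidence on average, and this pays for the false routings they cause. A strategic account can add little more than $\theta$ to the total evidence before it is removed. The accounting remains valid when colluders try to frame benign users.

**Learning users.** Regret guarantees can be substituted into (8). Suppose there is one benign policy, with expected harm $H_0$, and each conversion costs the population $\nu$. Suppose its payoff $H-\nu K$ is in expectation at most $\mathcal R$ below that of the safe option of never converting. Then $\nu\mathbb EK\le L-H_0+\mathcal R$. If $\lambda+2b\le\nu/2$, it follows that $L-H_0\le2(V_\eta-H_0)+\mathcal R$. No fixed modes or coupling condition are needed.

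### 4.2 THE LEAST FAVORABLE RESPONSE

A platform could also compare users, randomize, or move its threshold in response to aggregate feedback. The next theorem limits what any such rule can gain. The scores (7) are defined for every router, whether or not it uses them.

**Theorem 2 (A population that no router escapes).** *Under Assumption 1, for every $\eta>0$ there is a population with the following properties against every router.*

1. *Given the visible record, each user action has law $\pi_{\rm h}$.*
2. *Given the visible record, the seats are benign independently, with probabilities $e^{-z_i}$.*
3. *With $z$ denoting the score of a seat when it is routed,*

$$L\ge V_\eta+\lambda\,\mathbb EK+\frac1\eta\,\mathbb E\sum_{\text{routings}}g(\theta-z)-N\min\{c,\lambda\}. \tag{9}$$

This response is fully latent. The router affects who is strategic, but it has no effect on the distribution of play. The sum in (9) also shows why the evidence matters: a router pays a positive penalty whenever it routes at a score other than $\theta$.

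**Theorem 3 (Minimax governance loss).** *Under Assumption 1, for every finite game and all $c,k>0$,*

$$W(k)-Nc\ \le\ L^\star(k)\ \le\ W(k)+2bk. \tag{10}$$

*If $k\ge N$, then also $L^\star(k)\ge W(k-N)$.*

Problem (1) ranges over all routing rules and all coordinated responses with hidden membership. Up to the two error terms, it reduces to the recursion (2) and a search over one scalar. Two reference policies and one constant threshold suffice. The tuning of $\eta$ uses $k$, although (8) holds for every budget.

### 4.3 BEHAVIORAL EVIDENCE AND AGGREGATE FEEDBACK

Now repeat a fixed stage game for $T$ rounds, with one benign policy and harm $H_t\in[0,1]$ in round $t$. Let $\mu$ be the benign mean of $H_t$. For a history within a round, let $v_0(h)$ be the benign conditional mean of $H_t$. Define

$$\xi(h,a)=v_0(ha)-v_0(h),\qquad \sigma^2=\mathbb E_{\rm b}\sum_{\text{user moves in a round}}\xi^2. \tag{11}$$

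This is the part of the variance of $H_t$ that is due to user choices. The rest is due to chance.

Call a population *restricted* if $K\le k$ surely and it converts accounts without looking at their draws.

**Theorem 4 (Cube-root law).** *Fix such a stage game with $\sigma>0$, and fix $c,k>0$. Under Assumption 1, as $T\to\infty$,*

$$L^\star(k)=\mu T+3\Big(\frac{c\,\sigma^2k^2T}{4}\Big)^{1/3}+O(1). \tag{12}$$

*For integer $k$, the minimax loss over restricted populations satisfies the same formula with error $o(T^{1/3})$.*

An *aggregate router* sees only $H_1,H_2,\dots$ and may route any set of seats between rounds. Let $L^\star_{\rm agg}(k)$ be the value of (1) over these routers.

**Theorem 5 (The cost of aggregate feedback).** *In the setting of Theorem 4, let $k$ be an integer and let $H_t\in\{0,1\}$. Suppose each seat can raise the probability of harm above $\mu$ while the others play benignly. Then*

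$$L^\star_{\rm agg}(k)=\mu T+(3+o(1))\Big(\frac{c\,N\mu(1-\mu)k^2T}{4}\Big)^{1/3}, \tag{13}$$

*and the same holds over restricted populations. Consequently,*

$$\lim_{T\to\infty}\frac{L^\star_{\rm agg}(k)-\mu T}{L^\star(k)-\mu T}=\Big(N\cdot\frac{\mu(1-\mu)}{\sigma^2}\Big)^{1/3}. \tag{14}$$

Behavioral evidence therefore helps in two ways. It tells the platform which seat to route, which accounts for the factor $N$. It also removes luck from the signal, which accounts for the variance ratio.

## 5 EXAMPLES

**A four-seat game of chance.** Under the conditions of Theorem 5, suppose $N=4$ and choices explain one sixteenth of the outcome variance. The best aggregate router then has asymptotically four times the excess loss of the evidence router.

**The influence term is needed.** Let one seat flip $T\ge k$ coins with success probability $\mu$, where $k$ is an integer, and let harm count successes. Here $b=1$, and $W(k)\to0$ as $\mu\to0$. The population can always force the first $k$ flips, so $L^\star(k)\ge k$.

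**A term depending on $N$ is needed.** Let each of $N$ seats flip one fair coin, and again count successes. Never routing gives $L^\star(k)\le N/2+k$. However, $V_\eta$ is the same as for $N$ flips by one seat. By Appendix A.4, $W(k)-N/2$ grows like $N^{1/3}$.

## 6 CONCLUSIONS

Against unrestricted colluding users, optimal governance of a known finite game reduces to KL-regularized control, up to the error terms in (10). Thresholding reference-policy evidence is optimal to that accuracy when the references are derived from the harm to be prevented. In repeated games, this gives sharp constants for the loss and, with binary harm, for the advantage over aggregate feedback.

**Limitations and outlook.** The platform must know the game and the benign sets, and solving (2) can be expensive. The lower bounds let strategic users see the full history. If they see less, only the upper bounds are guaranteed. For general games, the lower bound uses a budget in expectation, and it can be loose when there are many seats with few moves each. Learning the references from contaminated traffic is not treated here.

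## A THEORETICAL ANALYSIS

Let $X$ be the sum of $x(h,a)$ over the user actions actually played. The increments of $V_\eta$ along a play sum to $H-V_\eta$, and those at chance nodes have conditional mean zero. Since $g(\theta)=c\eta$, every router and population satisfy

$$\eta(L-V_\eta)=\mathbb E[X+g(\theta)F]. \tag{15}$$

In the potentials below, $X$, $F$ and $K$ denote running totals. The game is finite, so all these quantities are bounded.

### A.1 THE EVIDENCE ROUTER

*Proof of Theorem 1.* **Step 1: define a potential.** Let $\varphi_i=g(z_i)$ if seat $i$ holds a benign account, and $\varphi_i=\theta+\eta b-z_i$ otherwise. A score is below $\theta$ before a move and at most $\theta+\eta b$ after it. Hence $\varphi_i\ge0$ always. Set

$$Z=X+g(\theta)F+\sum_i\varphi_i-(\theta+2\eta b)K.$$

Initially $Z=0$, and chance moves leave it unchanged.

**Step 2: bound each change.** Let $z$ be the score of the affected seat before the event.

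- A strategic action with evidence $x$ changes $Z$ by $x-(z+x)_++z\le0$.
- Routing a strategic account changes $Z$ by $-\varphi_i\le0$.
- Routing a benign account changes $Z$ by $g(\theta)-g(z)\le0$, because $z\ge\theta$.
- A conversion changes $Z$ by $-z-g(z)-\eta b=1-e^z-\eta b\le0$.

It remains to consider a benign draw, with evidence $\tilde x$. If it is played, the change is

$$\tilde x+g\big((z+\tilde x)_+\big)-g(z)\le\tilde x+g(z+\tilde x)-g(z)=e^z(e^{\tilde x}-1).$$

If the account is converted instead, the conversion and the replacement action together change $Z$ by at most $1-e^z-\eta b$. This is also at most $e^z(e^{\tilde x}-1)$, because $e^{z+\tilde x}\ge e^{-\eta b}\ge1-\eta b$.

**Step 3: take expectations.** By (2), $\mathbb E_\beta e^{\tilde x}\le1$ for every $\beta\in\mathcal B(h)$. So no event has a positive expected change, and $\mathbb EZ\le0$ at the end. Dropping the terms $\varphi_i$ gives

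$$\mathbb E[X+g(\theta)F]\le(\theta+2\eta b)\mathbb EK.$$

Now apply (15). □

### A.2 THE LEAST FAVORABLE POPULATION

*Proof of Theorem 2.* **Step 1: construct the population.** Benign accounts use $\pi_{\rm b}$. At a move of seat $i$, suppress $h$ and put

$$q=e^{-z_i},\qquad \kappa(a)=\min\{q\pi_{\rm b}(a),\pi_{\rm h}(a)\},\qquad \bar\kappa=\sum_a\kappa(a).$$

A benign account that draws $a$ plays it with probability $\kappa(a)/(q\pi_{\rm b}(a))$. Otherwise it is converted. A strategic account, including one just converted, plays from $(\pi_{\rm h}-\kappa)/(1-\bar\kappa)$. If $\bar\kappa=1$, this last distribution can be arbitrary.

**Step 2: compute the posterior.** Let the record consist of the history, the routings, and the router's random bits. We prove properties 1 and 2 by induction.

Before a move of seat $i$, its account is benign with probability $q$. The probability that it plays $a$ and remains benign is therefore $\kappa(a)$. The probability that it plays $a$ as a strategic account is $\pi_{\rm h}(a)-\kappa(a)$. Thus the action has law $\pi_{\rm h}$, and the new probability of being benign is

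$$q'=\frac{\kappa(a)}{\pi_{\rm h}(a)}=\min\{qe^{-x},1\}=e^{-(z_i+x)_+}.$$

The move uses only the record, the status of seat $i$, and fresh randomness. Hence the seats remain conditionally independent. Chance moves and routing decisions reveal nothing further, and a routed seat restarts with $q=1$. This completes the induction.

The conditional probability of a conversion at this move is

$$\mathbb E\,\Delta K=q-\bar\kappa=q-\mathbb Eq'. \tag{16}$$

**Step 3: define a second potential.** Let

$$\psi(z)=\theta(1-e^{-z})-g(-z),\qquad Z'=X+g(\theta)F-\theta K+\sum_i\psi(z_i).$$

Expanding both sides verifies the identity

$$g(\theta)e^{-z}-\psi(z)=g(\theta-z). \tag{17}$$

Consider a user move from score $z$, conditionally on the record. Since $\mathbb E_{\pi_{\rm h}}e^{-x}=1$,

$$\mathbb E\,g\big(-(z+x)_+\big)\le\mathbb E\,g(-z-x)=g(-z)+\mathbb Ex.$$

Together with (16), this gives $\mathbb E\,\Delta\psi\ge\theta\,\mathbb E\,\Delta K-\mathbb Ex$. Hence $\mathbb E\,\Delta Z'\ge0$ at user moves.

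A routing at score $z$ is false with conditional probability $e^{-z}$. By (17), it raises $Z'$ by $g(\theta-z)$ in conditional expectation.

**Step 4: sum the changes.** Since $Z'$ starts at zero, at the end

$$\mathbb EZ'\ge\mathbb E\sum_{\text{routings}}g(\theta-z).$$

For $z\ge0$, the definition gives $\psi(z)\le\theta$, and (17) gives $\psi(z)\le g(\theta)$. Therefore $\sum_i\psi(z_i)\le N\eta\min\{\lambda,c\}$. Substituting into (15) proves (9). □

### A.3 FROM PRICES TO BUDGETS

*Proof of Theorem 3.* The upper bound follows by minimizing (8) over $\eta$.

For the lower bounds, fix a router. Let $f(k')$ be its worst loss over populations with $\mathbb EK\le k'$. The function $f$ is finite and nondecreasing on $[0,\infty)$. It is concave because populations can be mixed by an initial coin toss. It therefore has a supergradient $p\ge0$ at $k>0$, and every population satisfies

$$f(k)\ge L-p\,\mathbb EK+pk. \tag{18}$$

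If $p>0$, choose $\eta$ with $\lambda(\eta)=p$ and use the population of Theorem 2. Then

$$f(k)\ge V_\eta+k\lambda-N\min\{c,\lambda\}.$$

The right side is at least $W(k)-Nc$. When $k\ge N$, it is also at least $W(k-N)$.

If $p=0$, then (9) and (18) give, for every $\eta$,

$$f(k)\ge V_\eta-N\lambda(\eta)\ge W(k)-(k+N)\lambda(\eta).$$

Letting $\eta\to\infty$ gives $f(k)\ge W(k)$, which implies both bounds. Finally, take the infimum over routers. □

### A.4 REPEATED GAMES: THE EXPANSION AND THE UPPER BOUNDS

*Proof of (12).* The recursion defining $V_\eta$ commutes with adding constants. Hence $V_\eta=Tv_\eta$, where $v_\eta$ is the value of one round, and $b\le1$.

Expand (2) at $\eta=0$ and use backward induction in the stage game. To first order, each user node adds $\eta/2$ times the conditional variance of $\xi$, and chance nodes add nothing. Together with (5), this gives

$$v_\eta=\mu+\tfrac12\sigma^2\eta+O(\eta^2),\qquad \lambda(\eta)=\sqrt{2c/\eta}+O(1)\qquad(\eta\to0).$$

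For $\eta=O(T^{-2/3})$, it follows that

$$V_\eta+k\lambda(\eta)=\mu T+\tfrac12\sigma^2T\eta+k\sqrt{2c/\eta}+O(1).$$

The two middle terms have minimum $3(c\sigma^2k^2T/4)^{1/3}$, attained at $\eta=\Theta(T^{-2/3})$.

By Jensen's inequality, $v_\eta$ is nondecreasing in $\eta$. Thus $v_\eta-\mu\ge\sigma^2\min\{\eta,\eta_0\}/4$ for some $\eta_0>0$, and only $\eta=O(T^{-2/3})$ can approach the infimum (6). So $W(k)$ has the expansion (12). Theorem 3 transfers it to $L^\star(k)$. □

*Proof of the upper bound in (13).* Treat the whole table as one seat that flips a Bernoulli($\mu$) coin each round. The hypotheses and full support give $0<\mu<1$. Run the evidence router of this coin game with false-routing cost $Nc$, and route all seats whenever it fires.

Call the table strategic from its first conversion until its next routing. Let $K'$ and $F'$ count conversions and false routings of the table. Then $K'\le K$ and $F\le NF'+(N-1)K'$.

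For a round that starts with a benign table, define its draw as follows. If there is no conversion, use the actual harm. Otherwise keep all benign draws made up to the first conversion and complete a fictitious round benignly. Given the past, this draw is Bernoulli($\mu$), and it equals $H_t$ unless the table is converted.

The proof in Appendix A.1 therefore applies to the table. It gives

$$\mathbb E[H+NcF']\le V_\eta+(\lambda+2)k,$$

with $V_\eta$ and $\lambda$ computed for the coin game. Apply the expansion above with variance $\mu(1-\mu)$ and cost $Nc$. The remaining cost $(N-1)ck$ is constant. □

### A.5 REPEATED GAMES: LOWER BOUNDS WITH A HARD BUDGET

Restricted populations form a subclass of those in (1). It remains to prove the lower bounds for them, which we do for both kinds of router together.

Let $P_0$ be the law of the record when all accounts are benign. We divide play into *steps* and assign each seat an increment $\xi_i$ at each step.

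- **Behavioral routers.** A step is a move. Let $\xi_i=\xi(h,a)$ if seat $i$ moves, and $\xi_i=0$ otherwise. Put $s^2=\sigma^2$, $n=1$ and $y_0=1$.
- **Aggregate routers.** A step is a round, and $\xi_i=(H_t-\mu)/N$ for every seat. Put $s^2=\mu(1-\mu)$, $n=N$ and $y_0=1/\delta$. Here $\delta>0$ is chosen so that each seat can, by mixing, produce any harm probability in $[\mu,\mu+\delta]$.

Both cases have the following properties.

**(P1)** Under $P_0$, each $\xi_i$ has conditional mean zero, and $|\xi_i|\le1\le y_0$.

**(P2)** For any $y\ge y_0$, a lone strategic account in seat $i$ can multiply the law of the step's observation by $1+\xi_i/y$.

**(P3)** Let $\Xi_t$ be the sum of all increments in round $t$. Conditionally on earlier rounds,

$$\mathbb E_0\Xi_t^2=\mathbb E_0[\Xi_tH_t]=s^2,\qquad \mathbb E_0\sum_{\text{steps in round }t}\ \sum_i\xi_i^2=s^2/n.$$

In the behavioral case, (P3) follows from the orthogonality of martingale increments. In the aggregate case it is immediate.

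Define

$$w(u,r)=\min_{l>0}\Big\{ul+\frac{cns^2r}{l^2}\Big\}=3\Big(\frac{cns^2u^2r}{4}\Big)^{1/3}.$$

**Lemma 1.** *For each $T$, there is a population that makes at most one conversion, without looking at draws, such that every router of the given kind satisfies*

$$\mathbb E[H+c\cdot\#\text{routings}]\ge\mu T+\big(w(1,1)-o(1)\big)T^{1/3}.$$

*The error term is uniform over routers.*

*Proof.* Fix $0<3\zeta<\varepsilon<1$ and take $T$ large. Implicit constants may depend on $\varepsilon$ and $\zeta$, but not on the router.

**Step 1: divide time into phases.** We maintain numbers $u$, $d$ and $y_1,\dots,y_N$, all computed from the record. Initially $u=1$ and the others are zero. Let $r$ be the fraction of rounds remaining, and let $R$ count the routings made during phases.

Phases run consecutively from the first round. A new one starts only if $u,r\ge\varepsilon$ and $R<T^{1/3}/\varepsilon$. At its start, in place of (5), set

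$$\lambda=T^{1/3}\partial_uw(u,r),\qquad \eta=\frac{2cn}{\lambda^2}.$$

These choices imply $\eta s^2/2=T^{-2/3}\partial_rw(u,r)$. They also give $\lambda=\Theta(T^{1/3})$ and $\eta=\Theta(T^{-2/3})$.

Within the phase, update as follows.

1. Before each step, raise each $y_i$ to $\max\{y_i,y_0\}$. Lower $u$ by $\eta$ times the total raise.
2. After the step, add $\xi_i$ to $y_i$.
3. When seat $i$ is routed, *reset* it: add $\eta y_i$ to $d$ and set $y_i=0$.

The phase ends at the first round boundary at which $u$ or $r$ has fallen by at least $\zeta$, or $R\ge T^{1/3}/\varepsilon$. All $N$ seats are then reset.

One round changes $u$ and $r$ by $o(1)$. So each falls by at most $2\zeta$ in a phase and stays above $\varepsilon/3$. There are at most $2/\zeta+1$ phases, and $R\le T^{1/3}/\varepsilon+O(1)$.

**Step 2: construct the population.** The population is *waiting*, *active* at one seat, or *finished*. It starts out waiting. When the $y_i$ are raised, a waiting population converts seat $i$ with probability $\eta/u$ times the raise of $y_i$, using the value of $u$ before it is lowered. It converts at most one seat, which is possible because these probabilities sum to less than one.

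The active account applies (P2) with $y=y_i$. When its seat is reset, the population is finished and all later play is benign.

By induction over the three updates, the probability of a record jointly with the three states is its $P_0$-probability times $u$, $\eta y_i$ and $d$, respectively. The density of the complete record is the sum of these weights. Raises and resets preserve this sum, so the density is

$$M=1+\sum_t\eta_t\Xi_t.$$

Here $\eta_t$ is the parameter in force in round $t$, and it is zero after the last phase. It is determined before round $t$. By (P3),

$$\mathbb EH=\mathbb E_0[MH]=\mu T+s^2\,\mathbb E_0\sum_t\eta_t,\qquad \mathbb E_0(M-1)^2=O(T^{-1/3}).$$

Since $R=O(T^{1/3})$ surely, Cauchy–Schwarz gives $\mathbb ER=\mathbb E_0R+o(T^{1/3})$. It therefore suffices to bound from below

$$J=\mathbb E_0\Big[s^2\sum_t\eta_t+cR\Big].$$

**Step 3: analyze one phase.** Condition on the start of a phase. Let $\tau$ be its length in rounds, $R'$ its number of routings, and $\Delta u$ the fall in $u$. The phase has $R'+N$ resets. Write $y$ for the value of $y_i$ at a reset.

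Each $y_i$ starts and ends the phase at zero, and the increments $\xi_i$ have mean zero. Hence

$$\mathbb E_0\Delta u=\eta\,\mathbb E_0\sum_{\text{resets}}y.$$

A raise leaves $(y_i-y_0)_+^2$ unchanged. A step starts from $y_i\ge y_0$, so it increases this quantity by at most $\mathbb E_0\xi_i^2$ in conditional expectation. By (P3),

$$\mathbb E_0\sum_{\text{resets}}(y-y_0)_+^2\le\frac{s^2}{n}\,\mathbb E_0\tau.$$

Combine these two relations with

$$\lambda y\le\lambda y_0+\frac n2(y-y_0)_+^2+\frac{\lambda^2}{2n}.$$

Since $\eta\lambda^2/(2n)=c$, the result is

$$\lambda\,\mathbb E_0\Delta u\le\tfrac12\eta s^2\,\mathbb E_0\tau+(c+\eta\lambda y_0)\,\mathbb E_0[R'+N].$$

Now $\eta\lambda=O(T^{-1/3})$ and $R'=O(T^{1/3})$. Rearranging gives

$$\mathbb E_0[\eta s^2\tau+cR']\ \ge\ T^{1/3}\,\mathbb E_0\Big[\partial_uw\,\Delta u+\partial_rw\,\frac\tau T\Big]-O(1). \tag{19}$$

**Step 4: sum over phases.** The function $w$ is smooth on $[\varepsilon/3,1]^2$. The bracket in (19) thus equals the fall of $w$ during the phase, up to $C_\varepsilon\zeta^2$, where $C_\varepsilon$ does not depend on $\zeta$ or $T$. Summing over at most $3/\zeta$ phases gives

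$$J\ge T^{1/3}\big(w(1,1)-\mathbb E_0w(u_{\rm end},r_{\rm end})-3C_\varepsilon\zeta\big)-O(1).$$

If $c\,\mathbb E_0R\ge w(1,1)T^{1/3}$, then $J$ already has the required size. Otherwise, Markov's inequality gives

$$P_0(R\ge T^{1/3}/\varepsilon)\le\varepsilon w(1,1)/c.$$

Outside this event, the phases stopped because $u$ or $r$ fell below $\varepsilon$. Therefore

$$\mathbb E_0w(u_{\rm end},r_{\rm end})\le w(1,1)\big(\varepsilon^{1/3}+\varepsilon w(1,1)/c\big).$$

Let $T\to\infty$, then $\zeta\to0$, and then $\varepsilon\to0$. □

*Completion of the proofs of Theorems 4 and 5.* Split the horizon into $k$ segments of $\lfloor T/k\rfloor$ rounds and play benignly in the remaining rounds. Run a fresh copy of the population of Lemma 1 in each segment. An account converted earlier plays benignly unless it is selected again. This uses at most $k$ conversions.

Conditionally on everything before a segment, the router acts in that segment as a router of the same kind, so Lemma 1 applies. At most $k$ routings hit strategic accounts. Hence

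$$L\ge\mu T+k\big(w(1,1)-o(1)\big)(T/k)^{1/3}-ck=\mu T+(3-o(1))\Big(\frac{cns^2k^2T}{4}\Big)^{1/3}.$$

Substituting $ns^2=\sigma^2$ and $ns^2=N\mu(1-\mu)$ gives the two lower bounds. They match the upper bounds of Appendix A.4, and (14) follows by taking the ratio. □
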